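# Optimal rates and a critical exponent for spline interpolation of rough functions with random design

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded $(p,C)$-smooth function is observed without errors at $n$ independent random points, whose density on $[0,1]^d$ is bounded away from zero and infinity. We study the interpolant of minimal Sobolev norm of integer order $\tau>\max\{p,d/2\}$. We show that, however large $\tau$ is, its $L_q$ error has the minimax rate $n^{-p/d}$ for all $q$ below an explicit exponent $q_*>d$. If $d$ is even, or if $d\ge2$ and $\tau-d/2\ge\lceil 2p\rceil+1$, this exponent is sharp and equals

$$q_*=\min_{k\in\mathbb N,\ p<k\le \tau-d/2}\ \frac{k+(d-1)k(k+1)/2}{k-p}.$$

In these cases the $q$-th moment of the error is unbounded over the class for $q>q_*$, and the worst-case error is $n^{-p/d+1/q_*-1/q+o(1)}$ in probability for $q_*\le q\le\infty$. For $d\ge 2$ and $q<2$ we also obtain the minimax rate for every kernel whose native space is a Sobolev space of real order $\tau>\max\{p,d/2\}$. This includes kriging with a Matérn kernel.

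*AMS classification:* Primary 62G08; secondary 41A05, 41A25.

*Key words and phrases:* Kriging, $L_q$ error, mesh ratio, minimax rate of convergence, random design, spline interpolation.

## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent random variables with a common density $f$ on $\Omega=[0,1]^d$. We assume throughout that

$$0<f_{\min}\le f(x)\le f_{\max}<\infty\qquad(x\in\Omega).\tag{1}$$

An unknown function $m$ is to be recovered from the exact values $m(X_1),\dots,m(X_n)$. The error of an estimate $m_n$ is measured by

$$\|m_n-m\|_q=\Big(\int|m_n(x)-m(x)|^q\,\mathbf P_X(dx)\Big)^{1/q},$$

and by the supremum norm on $\Omega$ if $q=\infty$.

Kohler and Krzyżak (2013) proved that, for uniform design, no estimate has a better $L_1$ rate than $n^{-p/d}$ over the $(p,C)$-smooth functions. For $d=1$ and $p\in\mathbb N$ they attained this rate by interpolation with an order matched to $p$. In practice $p$ is unknown, and one usually interpolates by a spline or a kernel of a fixed order $\tau$, which may be much larger than $p$. We ask what this costs. The difficulty is that random points form clusters, and a smooth function which fits rough data on a cluster can be very large nearby.

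It turns out that the rate is unaffected in $L_1$, and in $L_2$ as soon as $d\ge2$. It can deteriorate only beyond a critical $L_q$ norm. We determine this norm in all even dimensions, and in odd dimensions $d\ge3$ when $\tau$ is large enough. In general the decisive clusters are not close pairs. They are groups of $k+1$ points which happen to lie on a smooth curve, where $k$ is about $2p$ for $d\ge2$ and large $\tau$. Our main task is to show that no other configuration, with any number of points and on any number of scales, is worse.

Specially constructed estimates are known to attain optimal rates with random design; cf. Bauer et al. (2017), Krieg, Novak and Sonnleitner (2022) and Krieg and Sonnleitner (2024). The last two papers use moving least squares with locally chosen radii. For spline and kernel interpolation of rough functions, the error bounds we are aware of involve the mesh ratio $h/s$, where $h$ is the fill distance and $s$ is the separation distance of the design. For $m\in H^\beta$ with $d/2<\beta\le\tau$ they have the form $h^\beta(h/s)^{\tau-\beta}$; cf. Narcowich, Ward and Wendland (2006) and Wynne, Briol and Girolami (2021). The mesh ratio also enters in Brownlee and Light (2004), Hangelbroek, Narcowich and Ward (2010), Tuo and Wang (2020) and, recently, Hangelbroek, Rieger and Wright (2026). For random points it is of order $n^{1/d}$ up to a logarithmic factor. The above bound then has the polynomial order $n^{-(2\beta-\tau)/d}$, and it does not even give consistency if $\tau\ge2\beta$. That close pairs can make moments of an interpolation error infinite was observed, for univariate networks and noisy data, by Joshi, Vardi and Srebro (2024).

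Section 2 contains the results and Section 3 the proofs.

## 2. Main results

**Definition 1** *Let $p=\ell+\beta$ with $\ell\in\mathbb N_0$ and $0<\beta\le1$, and let $C>0$. We write $\mathcal F=\mathcal F^{(p,C)}$ for the class of all $(p,C)$-smooth functions $m:\mathbb R^d\to[-1,1]$. This means that all partial derivatives $\partial^\alpha m$ of order $|\alpha|=\ell$ exist and satisfy $|\partial^\alpha m(x)-\partial^\alpha m(z)|\le C\|x-z\|^\beta$ for $x,z\in\mathbb R^d$.*

Fix an integer $\tau>d/2$. The *spline estimate* $m_n$ is the unique solution of

$$\sum_{|\alpha|\le\tau}\int_\Omega|\partial^\alpha g|^2\,dx\to\min,\qquad g\in H^\tau(\Omega),\quad g(X_i)=m(X_i)\quad(i=1,\dots,n).\tag{2}$$

It does not use $p$, $C$ or $f$. Set $\nu=\tau-d/2$ and

$$\gamma(\kappa)=\kappa+(d-1)\sum_{i=0}^\infty(\kappa-i)_+\qquad(\kappa\ge0).$$

Thus $\gamma(k)=k+(d-1)k(k+1)/2$ for integers $k$, and $\gamma$ is linear between consecutive integers. With $\inf\emptyset=\infty$ and $1/\infty=0$, define

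$$q_*=\inf_{\kappa\in\mathbb R,\ p<\kappa\le\nu}\frac{\gamma(\kappa)}{\kappa-p},\qquad q^*=\inf_{k\in\mathbb N,\ p<k\le\nu}\frac{\gamma(k)}{k-p}.\tag{3}$$

Since $\gamma(\kappa)\ge d\kappa$, we have $d<q_*\le q^*$. Moreover,

$$q_*=q^*\quad\text{if $d$ is even, or if $d\ge2$ and }\nu\ge\lceil2p\rceil+1.\tag{4}$$

Indeed, the quotient in (3) tends to infinity as $\kappa\downarrow p$ and is monotone between consecutive integers. This settles even $d$, where $\nu$ is an integer. For an integer $k>p$ the quotient is nondecreasing on $[k,k+1]$ whenever $(d-1)(k+1)(k/2-p)\ge p$. This holds for $d\ge2$ and $k\ge2p+1$, which gives the second case of (4). In that case $q_*$ does not depend on $\tau$.

Our first result gives the rate below the critical exponent.

**Theorem 1** *Assume (1), let $\tau>d/2$ be an integer, let $0<p<\tau$, and define $m_n$ by (2). For every $1\le q<q_*$ there is a constant $c_1$ such that for all $n$*

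$$\mathbf E\sup_{m\in\mathcal F}\|m_n-m\|_q^q\le c_1\cdot n^{-pq/d}.$$

*In particular, this holds for all $1\le q\le d$.*

By Theorem 3 of Kohler and Krzyżak (2013), no estimate has a better rate for uniform design. Hence, for $q\le d$, one spline estimate is rate optimal for all $p<\tau$ simultaneously. The next result shows that, in the cases listed in (4), $q_*$ cannot be replaced by a larger number.

**Theorem 2** *Assume (1), let $\tau$, $p$ and $m_n$ be as in Theorem 1, and let $q^*<q<\infty$. Then for all sufficiently large $n$*

$$\sup_{m\in\mathcal F}\mathbf E\|m_n-m\|_q^q=\infty.$$

Beyond the critical exponent the typical size of the error changes as well.

**Theorem 3** *Assume (1), let $\tau$, $p$ and $m_n$ be as in Theorem 1, and let $\varepsilon>0$.*

*a) If $q_*\le q\le\infty$, then*

$$\mathbf P\Big\{\sup_{m\in\mathcal F}\|m_n-m\|_q>n^{-\frac pd+\frac1{q_*}-\frac1q+\varepsilon}\Big\}\to0\qquad(n\to\infty).$$

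*b) If $q^*<\infty$ and $q^*\le q\le\infty$, then*

$$\sup_{m\in\mathcal F}\mathbf P\Big\{\|m_n-m\|_q>n^{-\frac pd+\frac1{q^*}-\frac1q-\varepsilon}\Big\}\to1\qquad(n\to\infty).$$

As an example, consider Lipschitz functions in the plane and any $\tau\ge4$. Then $q_*=q^*=9/2$, and the decisive clusters consist of four points. The $L_q$ rate is $n^{-1/2}$ for $q<9/2$, and the worst-case supremum error is $n^{-5/18+o(1)}$.

**Corollary 1** *In the setting of Theorem 1 let $d\ge2$ and $\tau\ge2+d/2$. Then $\sup_{m\in\mathcal F}\|m_n-m\|_\infty$ tends in probability to zero if $p>2d/(4d-1)$, and to infinity if $p<2d/(4d-1)$.*

We do not settle the behavior of the moment at $q=q_*$. For $d=1$, and for odd $d\ge3$ with $\nu<\lceil2p\rceil+1$, the two numbers in (3) may differ. Our results then only locate the critical exponent between them.

Finally, we consider general kernels. Let $\tau>d/2$ be real, and keep the definitions of $\nu$ and $q_*$. Let $K$ be a kernel whose reproducing kernel Hilbert space on $\Omega$ is $H^\tau(\Omega)$ with an equivalent norm. The Matérn kernel of smoothness $\nu$, with any fixed length scale, is an example; cf. Wendland (2005). The *kernel interpolant* is the function $\sum_ia_iK(\cdot,X_i)$ which fits the data. It is the interpolant of minimal norm in this Hilbert space.

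**Theorem 4** *Assume (1), let $K$ be as above, let $0<p<\tau$, and let $m_n$ be the kernel interpolant. Assume that $d\ge2$, or that $d=1$ and $p>\nu/2$. Then for $1\le q\le 2$ there is a constant $c_2$ such that for all $n\ge2$*

$$\mathbf E\sup_{m\in\mathcal F}\|m_n-m\|_q^q\le\begin{cases}c_2\cdot n^{-pq/d}&\text{if }q<2,\\ c_2\cdot n^{-2p/d}(\log n)^{2\tau/d}&\text{if }q=2.\end{cases}$$

## 3. Proofs

We write $a\lesssim b$ if $a\le c\cdot b$. The constant $c$ may change from line to line and may depend on the fixed parameters. It never depends on $n$, on $m\in\mathcal F$, on the design points, or on the scale variables $w,\delta,\rho$ used below.

### 3.1. Proof of Theorem 1

Lemmas 1 and 2 bound the volume of the bad configurations of points. Lemma 3 uses them to replace $m$ by a function in $H^\tau$ with the same data. This replacement is the strategy of Brownlee and Light (2004) and Narcowich, Ward and Wendland (2006), where its cost is governed by the separation distance. Lemma 4 localizes the error.

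We need three standard facts on semialgebraic sets; cf. Chapters 3, 6 and 7 in van den Dries (1998).

- **(S1)** If $A\subseteq\mathbb R^a\times\mathbb R^b$ is semialgebraic, then there is a semialgebraic map, defined on the projection of $A$ to $\mathbb R^a$, whose graph lies in $A$.
- **(S2)** A semialgebraic map on $E\subseteq\mathbb R^a$ is continuously differentiable on an open set $E'\subseteq E$ with $\operatorname{vol}(E\setminus E')=0$.
- **(S3)** The number of connected components of the members of a semialgebraic family of sets is bounded.

Using (S3) to bound integrals of Jacobians is a classical device; cf. Yomdin and Comte (2004). The point of the next lemma is the lower bound on the Jacobian.

**Lemma 1** *Let $N\in\mathbb N$, $t\in[-1,1]^N$ and $\Lambda\in[1,\infty)^N$. Let $E(t,\Lambda)$ be the set of all $y\in[-1,1]^N$ for which some $\lambda\in\mathbb R^N$ satisfies*

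$$\Lambda_j\le\max\{1,|\lambda_j|\}\le2\Lambda_j\quad(1\le j\le N),\qquad\Big|\sum_{j=1}^N\lambda_jt_j^iy_j^l\Big|\le1\quad(0\le i,l\le N).$$

*Then $\operatorname{vol}E(t,\Lambda)\le c/V(t,\Lambda)$, where $c$ depends only on $N$ and*

$$V(t,\Lambda)=\max_{S\subseteq\{1,\dots,N\}}\ \prod_{j\in S}\Lambda_j\prod_{j,l\in S,\ j<l}|t_j-t_l|.$$

**Proof.** All constants in this proof depend only on $N$. By (S1) we can choose $\lambda$ as a semialgebraic function of $(t,\Lambda,y)$. Fix $t$ and $\Lambda$, and define on $E=E(t,\Lambda)$ the map

$$\Phi(y)=\Big(y,\ \big(\lambda_j(y)/\Lambda_j\big)_{j\le N},\ \Big(\sum_j\lambda_j(y)t_j^iy_j^l\Big)_{0\le i,l\le N}\Big).$$

Let $E'$ be as in (S2). Any $N$ coordinates of $\Phi$ form a map into $[-2,2]^N$. A point of $E'$ at which this map has nonzero Jacobian is isolated in its fibre. By (S3), each fibre contains at most $c$ such points. The area formula therefore shows that the absolute value of each $N\times N$ minor of $D\Phi$ has integral at most $c$. By the Cauchy–Binet formula,

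$$\int_{E'}\det(D\Phi^TD\Phi)^{1/2}\,dy\le c.\tag{5}$$

It remains to bound the integrand from below at a fixed $y\in E'$.

Let $\mathcal P_l$ be the space of bivariate polynomials of degree at most $N$ in the first variable and at most $l$ in the second. We identify a polynomial $g$ with its coefficient vector, whose Euclidean norm is $|g|$. We write $g'$ for its derivative in the second variable. Define $G_0,G_1:\mathcal P_N\to\mathbb R^N$ by

$$G_0g=\big(\Lambda_jg(t_j,y_j)\big)_j,\qquad G_1g=\big(\lambda_jg'(t_j,y_j)\big)_j.$$

Let $\Delta_l$ be the determinant of the quadratic form $\Psi(g)=|g|^2+|G_0g|^2$ on $\mathcal P_l$.

Let $\xi\in\mathbb R^N$, and let $\mu$ be the derivative of $(\lambda_j/\Lambda_j)_j$ in the direction $\xi$. Then $D\Phi\,\xi=(\xi,\mu,G_0^T\mu+G_1^T\xi)$. Hence

$$|D\Phi\,\xi|^2\ge\min_{\mu\in\mathbb R^N}\big(|\xi|^2+|\mu|^2+|G_0^T\mu+G_1^T\xi|^2\big).$$

The right-hand side is a Schur complement. Its determinant is the determinant of the form in $(\xi,\mu)$ divided by $\det(I+G_0G_0^T)$. Using $\det(I+AA^T)=\det(I+A^TA)$ in the numerator and the denominator, we get

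$$\det(D\Phi^TD\Phi)\ge\frac{\det(I+G_0^TG_0+G_1^TG_1)}{\Delta_N}.\tag{6}$$

The numerator is the determinant of $\tilde\Psi(g)=\Psi(g)+|G_1g|^2$ on $\mathcal P_N$. On $\mathcal P_0$ we have $\tilde\Psi=\Psi$. On all of $\mathcal P_N$ we have $\Psi(g')\lesssim\tilde\Psi(g)$, because $\Lambda_j^2\le1+\lambda_j^2$ and $|g'|+|g'(t_j,y_j)|\lesssim|g|$. The map $g\mapsto g'$ induces a fixed isomorphism from $\mathcal P_N/\mathcal P_0$ onto $\mathcal P_{N-1}$. Taking the Schur complement with respect to $\mathcal P_0$ gives

$$\det\tilde\Psi\gtrsim\Delta_0\cdot\Delta_{N-1}.\tag{7}$$

Next, extend the monomial basis of $\mathcal P_{N-1}$ to a basis of $\mathcal P_N$ by the polynomials

$$(a,b)\mapsto a^i\prod_{j=1}^N(b-y_j)\qquad(0\le i\le N).$$

This change of basis has determinant one. The added polynomials have bounded coefficients and lie in the kernel of $G_0$. The Hadamard–Fischer inequality thus yields $\Delta_N\lesssim\Delta_{N-1}$. Together with (6) and (7), this shows $\det(D\Phi^TD\Phi)\gtrsim\Delta_0$.

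Finally, $\Delta_0$ is the sum of the squares of all minors of the matrix $(\Lambda_jt_j^i)_{j,i}$, including the empty minor. By Vandermonde's formula, $\Delta_0\ge V(t,\Lambda)^2$. The assertion now follows from (5). □

**Lemma 2** *Let $N\in\mathbb N$ and $\kappa,\varepsilon>0$. For $w\ge2$ consider the set of all $(x_1,\dots,x_N)\in([-1,1]^d)^N$ for which some $\lambda\in\mathbb R^N$ satisfies*

$$\Big|\sum_j\lambda_jx_j^\alpha\Big|\le1\quad(|\alpha|\le2N),\qquad\Big|\sum_j\lambda_je^{\mathrm iwt_j}\Big|\ge w^\kappa,\tag{8}$$

*where $t_j$ is the first coordinate of $x_j$. The volume of this set is $\lesssim w^{-\gamma(\kappa)+\varepsilon}$.*

**Proof.** We may assume that $w$ is large. Suppose that (8) holds. Testing $\lambda$ against $\prod_{l\ne j}(s-t_l)$ gives

$$|\lambda_j|\prod_{l\ne j}|t_j-t_l|\le2^N.\tag{9}$$

Some $|\lambda_j|$ is at least $w^\kappa/N$. So $t=(t_1,\dots,t_N)$ belongs to

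$$T=\Big\{t\in[-1,1]^N:\ \min_j\prod_{l\ne j}|t_j-t_l|\le N2^Nw^{-\kappa}\Big\}.$$

For each $0<\theta<1$ the function $\prod_{l\ne j}|t_j-t_l|^{-\theta}$ is integrable. Markov's inequality therefore gives $\operatorname{vol}T\lesssim w^{-\kappa+\varepsilon/2}$.

The configurations with $\min_{j\ne l}|t_j-t_l|<w^{-\gamma(\kappa)}$ have volume $\lesssim w^{-\gamma(\kappa)}$, and we discard them. Choose powers of two $\Lambda_j\ge1$ with $\Lambda_j\le\max\{1,|\lambda_j|\}\le2\Lambda_j$. By (9), only $\lesssim(\log w)^N$ vectors $\Lambda$ can occur. We claim that

$$V(t,\Lambda)\gtrsim w^{\sum_{i\ge0}(\kappa-i)_+}.\tag{10}$$

To see this we choose indices successively. Let $0\le i\le\kappa$ be an integer, and suppose that distinct indices $j_1,\dots,j_i$ have been chosen. Set $g_l(s)=\prod_{a=1}^l(s-t_{j_a})$ for $0\le l\le i$. Divided differences of order $l$ of $s\mapsto e^{\mathrm iws}$ are bounded by $w^l$. So Newton's interpolation formula reads

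$$e^{\mathrm iws}=\sum_{l<i}b_lg_l(s)+r(s)g_i(s),\qquad|b_l|\le w^l,\quad|r(s)|\le w^i.$$

Applying $\lambda$ and using (8), we get

$$w^\kappa\le N2^Nw^{i-1}+Nw^i\max_j|\lambda_jg_i(t_j)|.$$

For large $w$ there is thus an index $j_{i+1}$ with

$$|\lambda_{j_{i+1}}g_i(t_{j_{i+1}})|\ge w^{\kappa-i}/(2N).$$

It differs from $j_1,\dots,j_i$, since $g_i$ vanishes at the corresponding points. Multiplying these inequalities over $0\le i\le\kappa$ proves (10).

Now fix $t$. Each of the other $d-1$ coordinate vectors of $(x_1,\dots,x_N)$ lies in $E(t,\Lambda)$, for one common $\Lambda$ satisfying (10). By Lemma 1 and Fubini's theorem, the volume of the remaining configurations is

$$\lesssim w^{-\kappa+\varepsilon/2}\cdot(\log w)^N\cdot w^{-(d-1)\sum_{i\ge0}(\kappa-i)_+}\lesssim w^{-\gamma(\kappa)+\varepsilon}.$$

□

**Rescaling.** Until Lemma 4, $\tau>\max\{p,d/2\}$ may be any real number. Let $L$ be the power of two with $n/2^d<L^d\le n$, and set $\Omega_L=[0,L]^d$. From now on the *design points* are $LX_1,\dots,LX_n$. They are almost surely distinct, and their density on $\Omega_L$ lies between $f_{\min}/n$ and $2^df_{\max}/n$. Put

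$$u(x)=L^pm(x/L),\qquad\mathcal Iu(x)=L^pm_n(x/L).$$

The operator $\mathcal I$ is linear and depends only on the values at the design points. The letters $Q,Q'$ denote the $L^d$ unit lattice cubes in $\Omega_L$. For $U\subseteq\Omega_L$ let

$$J_U(v)=\sum_{|\alpha|\le\tau}L^{2(|\alpha|-\tau)}\int_U|\partial^\alpha v|^2\,dx.$$

If $\tau$ is not an integer, we add to this expression the term

$$\sum_{|\alpha|=\lfloor\tau\rfloor}\int_U\int_{\Omega_L}\frac{|\partial^\alpha v(x)-\partial^\alpha v(z)|^2}{\|x-z\|^{d+2(\tau-\lfloor\tau\rfloor)}}\,dz\,dx.$$

Then $J_U$ is additive in $U$, and $J(v):=J_{\Omega_L}(v)=L^{-2\nu}\|v(L\,\cdot)\|^2_{H^\tau(\Omega)}$.

Every $m\in\mathcal F$ has a dyadic decomposition $m=\sum_{i\ge0}m^{(i)}$ with $\|\partial^\alpha m^{(i)}\|_\infty\le c_\alpha2^{i(|\alpha|-p)}$ for all $\alpha$. To obtain it, convolve $m$ at the scales $2^{-i}$ with a smooth compactly supported kernel which reproduces polynomials of degree $\lceil p\rceil$, and take differences. We rescale the terms and collect those with $2^i\le L$ in $u_0$. This gives

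$$u=u_0+\sum_{j\ge1}u_j,\qquad\|\partial^\alpha u_j\|_\infty\le c_\alpha2^{j(|\alpha|-p)}\quad(j\ge1).\tag{11}$$

We have $\|m^{(i)}\|_{H^\tau(\Omega)}\lesssim2^{i(\tau-p)}$, by interpolation between integer orders if necessary. Since $p<\tau$, summing geometric series yields

$$\|u-u_0\|_\infty\lesssim1,\qquad\|\partial^\alpha u_0\|_\infty\lesssim L^{\tau-|\alpha|}\quad(|\alpha|\le\tau),\qquad J(u_0)\lesssim L^d.\tag{12}$$

Fix a smooth function $\psi\ge0$, supported in $[-1,1]^d$, with $\sum_{a\in\mathbb Z^d}\psi(x-a)=1$.

**Lemma 3** *There are random variables $b_Q$, depending only on the design, with $\mathbf Eb_Q^q\lesssim1$ for each $1\le q<q_*$, such that the following holds. For every $m\in\mathcal F$ some $F\in H^\tau(\Omega_L)$ agrees with $u$ at all design points and satisfies*

$$\sup_Q|u-F|\le b_Q,\qquad J(F)\le\sum_Qb_Q^2.$$

*If $\tau$ is an integer, it also satisfies $J_Q(F)\le b_Q^2$ for all $Q$.*

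**Proof.** Fix $a\in\mathbb Z^d\cap\Omega_L$, and let $Z$ be the set of design points in $a+[-1,1]^d$. Its cardinality $|Z|$ is binomial with bounded mean, so each of its moments is bounded. Let $\mathcal L$ be the set of real signed measures $\lambda$ on $Z$ with $|\lambda(g)|\le\|g\|_{H^\tau(\mathbb R^d)}$ for all $g$. Define

$$Y(\omega)=\sup_{\lambda\in\mathcal L}\Big|\int e^{\mathrm i\omega\cdot x}\,\lambda(dx)\Big|\qquad(\omega\in\mathbb R^d).$$

*Step 1: Reduction to plane waves.* Suppose that $\delta\le1$ and $\|\partial^\alpha\varphi\|_\infty\le c_\alpha\delta^{-|\alpha|}$ for all $\alpha$. On $Z$, the function $\varphi$ is a sum of at most $2^d|Z|$ pieces $\varphi(x)\psi(x/\delta-z)$ with $z\in\mathbb Z^d$. Each piece has $H^\tau$ norm $\lesssim\delta^{-\nu}$. Its Fourier transform is $\lesssim\delta^d(1+\delta\|\omega\|)^{-r}$ for every fixed $r$.

Applying the first bound to a plane wave gives

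$$Y(\omega)\lesssim|Z|\,(1+\|\omega\|)^\nu.\tag{13}$$

Applying the second bound to the terms in (11), with $r=d+p+1$, gives by Fourier inversion

$$\sup_{\lambda\in\mathcal L}|\lambda(u-u_0)|\lesssim B_a:=|Z|\sum_{j\ge1}2^{-jp}\int_{\mathbb R^d}\frac{2^{-jd}\,Y(\omega)}{(1+2^{-j}\|\omega\|)^{r}}\,d\omega.\tag{14}$$

*Step 2: Tails.* We show that, for fixed $\kappa,\varepsilon>0$ and $w=\|\omega\|\ge2$,

$$\mathbf P\{Y(\omega)>w^\kappa\}\lesssim w^{-\gamma(\kappa)+\varepsilon}.\tag{15}$$

We may assume that $w$ is large. Take a small $\theta>0$, set $\eta=w^{-\theta}$, and choose $N$ with $\theta dN\ge\gamma(\kappa)$. Split each $\lambda\in\mathcal L$ into the measures $\lambda_z=\psi(\cdot/\eta-z)\lambda$. There are $\lesssim\eta^{-d}$ relevant indices $z$, and $\lambda_z$ lives on the cube $\eta z+[-\eta,\eta]^d$. The probability that one of these cubes contains more than $N$ design points is

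$$\lesssim\eta^{-d}\eta^{d(N+1)}\le w^{-\gamma(\kappa)}.$$

Suppose that no cube does, and that $Y(\omega)>w^\kappa$. Then $|\int e^{\mathrm i\omega\cdot x}\lambda_z(dx)|\gtrsim\eta^dw^\kappa$ for some $\lambda$ and $z$. Use orthonormal coordinates with origin $\eta z$ and first axis in the direction of $\omega$. In these coordinates the small cube lies in $[-1,1]^d$. By the definition of $\mathcal L$, all moments of $\lambda_z$ of order at most $2N$ are $\lesssim\eta^{-\nu}$ in absolute value. After normalizing $\lambda_z$, we see that some $N'\le N$ design points satisfy (8) with the exponent $\kappa'=\kappa-\theta(d+\nu+1)$.

There are at most $n^{N'}$ tuples of $N'$ distinct indices, and each tuple of points has density $\lesssim n^{-N'}$. By Lemma 2 and a union bound, this event has probability $\lesssim\eta^{-d}w^{-\gamma(\kappa')+\theta}$. Since $\gamma$ is continuous, a sufficiently small $\theta$ gives (15).

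*Step 3: Moments.* Let $1\le q<q'<q_*$. By (3),

$$\max_{0\le\kappa\le\nu}\big(q'\kappa-\gamma(\kappa)\big)<q'p.\tag{16}$$

Split the range of $Y(\omega)$ at the points $w^{i\varepsilon}$, $i\in\mathbb N$, and use (15). This gives

$$\mathbf EY(\omega)^{q'}\lesssim\sum_{0\le i\le\nu/\varepsilon+1}w^{q'(i+1)\varepsilon-\gamma(i\varepsilon)+\varepsilon}+\mathbf E\big\{Y(\omega)^{q'}I_{\{Y(\omega)>w^{\nu+\varepsilon}\}}\big\}.$$

The last term is bounded, by (13) and the moment bounds for $|Z|$. Taking $\varepsilon$ small and using (16), we find $0<p'<p$ with

$$\big(\mathbf EY(\omega)^{q'}\big)^{1/q'}\lesssim(1+\|\omega\|)^{p'}.$$

For $\|\omega\|<2$ this bound follows from (13). Applying the inequalities of Minkowski and Hölder to (14), we obtain

$$(\mathbf EB_a^q)^{1/q}\lesssim\sum_{j\ge1}2^{-j(p-p')}\lesssim1.$$

*Step 4: Construction of $F$.* By Hilbert space duality, the left-hand side of (14) is the minimal $H^\tau(\mathbb R^d)$ norm of a function which agrees with $u-u_0$ on $Z$. Multiply the minimizer by $\psi(\cdot-a)$ and call the result $g_a$. Then $\|g_a\|_{H^\tau(\mathbb R^d)}\lesssim B_a$, and $F=u_0+\sum_ag_a$ agrees with $u$ at all design points.

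The supports of the $g_a$ have bounded overlap, so $\|\sum_ag_a\|^2_{H^\tau}\lesssim\sum_a\|g_a\|^2_{H^\tau}$. For noninteger $\tau$ this follows by splitting the double integral at $\|x-z\|=1$. By (12) and the Sobolev embedding, the assertions hold with

$$b_Q=c\Big(1+\sum_{a\text{ vertex of }Q}B_a\Big).$$

□

**Good cubes.** Fix an integer $M$. We call a dyadic cube $U\subseteq\Omega_L$ of side $\rho\in\{1,2,4,\dots,L\}$ *good* if $U=\Omega_L$, or if each of its $M^d$ congruent subcubes contains a design point. By (1),

$$\mathbf P\{U\text{ is not good}\}\lesssim e^{-\rho^d/c}.\tag{17}$$

By Markov's inequality for polynomials, we can choose $M$ such that the following holds whenever all subcubes are occupied. Every polynomial of degree less than $\tau$ is bounded on $U$ by twice its largest absolute value at the design points in $U$.

Let $H_0$ be the space of all $v\in H^\tau(\Omega_L)$ which vanish at the design points. The Bramble–Hilbert lemma (cf. Dupont and Scott (1980)), the Sobolev embedding and scaling give, for good $U$ and $v\in H_0$,

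$$\sup_U|v|^2\lesssim\rho^{2\nu}J_U(v),\qquad\int_U|\partial^\alpha v|^2\,dx\lesssim\rho^{2(\tau-|\alpha|)}J_U(v)\quad(|\alpha|\le\tau).\tag{18}$$

For $U=\Omega_L$ these bounds follow directly from the definition of $J$ and the Sobolev embedding.

Let $U_Q$ be the smallest good dyadic cube containing $Q$, and let $R_Q$ be its side. By (17), each moment of $R_Q$ is bounded.

The next lemma adapts to random points the decay argument of Matveev (1992) and Hangelbroek, Narcowich and Ward (2010).

**Lemma 4** *Let $\tau$ be an integer, and let $\mathcal I$ belong to the estimate (2). There are random variables $A_{Q,Q'}$, depending only on the design, such that for all $F\in H^\tau(\Omega_L)$*

$$\sup_Q|F-\mathcal IF|\le\sum_{Q'}A_{Q,Q'}\,J_{Q'}(F)^{1/2}.$$

*For every fixed $r\ge1$ they satisfy $\sum_{Q'}(\mathbf EA_{Q,Q'}^r)^{1/r}\lesssim1$, uniformly in $Q$.*

**Proof.** We also write $J$ and $J_U$ for the associated bilinear forms. The function $F-\mathcal IF$ is the $J$-orthogonal projection of $F$ onto $H_0$. Hence it equals $\sum_{Q'}v_{Q'}$, where $v_{Q'}\in H_0$ is defined by

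$$J(v_{Q'},\varphi)=J_{Q'}(F,\varphi)\qquad(\varphi\in H_0).$$

Fix $Q'$ and write $v=v_{Q'}$. Taking $\varphi=v$ gives $J(v)\le J_{Q'}(F)$. If $\chi$ is smooth and equals one on $Q'$, then $J(v,\chi v)=J(v)$. By the Cauchy–Schwarz inequality,

$$J(v)\le J(\chi v).\tag{19}$$

By (18) we always have

$$\sup_Q|v|\lesssim R_Q^\nu J_{U_Q}(v)^{1/2}\le R_Q^\nu J_{Q'}(F)^{1/2}.\tag{20}$$

We set $A_{Q,Q}=cR_Q^\nu$. For $Q\ne Q'$, let $D$ be the distance of the centers of the two cubes in the maximum norm. Let $\rho$ be the largest power of two not exceeding $\sqrt D$. Let $S_0$ be the dyadic cube of side $\rho$ which contains $Q'$. Let $S_i$ be the union of the dyadic cubes of side $\rho$ in $\Omega_L$ whose centers have distance $i\rho$ from the center of $S_0$. Then $Q\subseteq S_{i_0}$ for some $i_0$ with $|i_0-D/\rho|\le1$.

Let $G$ be the event that all these cubes in $S_0,\dots,S_{i_0}$ are good. By (17), $\mathbf P(G^c)\lesssim e^{-\sqrt D/c}$. Assume that $G$ occurs, and put $T_i=\sum_{l\ge i}J_{S_l}(v)$. For $1\le i\le i_0$ choose $\chi$ equal to one on $S_0,\dots,S_{i-1}$, equal to zero on $S_{i+1},S_{i+2},\dots$, and with $|\partial^\alpha\chi|\lesssim\rho^{-|\alpha|}$. From (19), the Leibniz rule and (18) we get

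$$T_i\le J_{S_i}(\chi v)\le cJ_{S_i}(v)=c(T_i-T_{i+1}).$$

Thus $T_{i+1}\le(1-1/c)T_i$, and therefore $T_{i_0}\lesssim e^{-\sqrt D/c}J_{Q'}(F)$. On $G$ we also have $U_Q\subseteq S_{i_0}$. In view of (20) we can take

$$A_{Q,Q'}=cR_Q^\nu\big(e^{-\sqrt D/c}+I_{G^c}\big).$$

By the Cauchy–Schwarz inequality, $(\mathbf EA_{Q,Q'}^r)^{1/r}\lesssim e^{-\sqrt D/c}$, with $c$ depending on $r$. This is summable over $Q'$. □

**Proof of Theorem 1.** Let $F$ be as in Lemma 3. Since $\mathcal Iu=\mathcal IF$, Lemma 4 gives, simultaneously for all $m\in\mathcal F$,

$$\sup_Q|u-\mathcal Iu|\le W_Q:=b_Q+\sum_{Q'}A_{Q,Q'}b_{Q'}.$$

Choose $q'\in(q,q_*)$ and $r$ with $1/q=1/q'+1/r$. The inequalities of Minkowski and Hölder yield

$$\mathbf EW_Q^q\lesssim1\qquad(1\le q<q_*).\tag{21}$$

Undoing the scaling, we get

$$\sup_{m\in\mathcal F}\|m_n-m\|_q\lesssim L^{-p-d/q}\Big(\sum_QW_Q^q\Big)^{1/q}.\tag{22}$$

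There are $L^d$ cubes and $L\ge n^{1/d}/2$, so the assertion follows. □

### 3.2. Proof of Theorem 2

Let $k\in(p,\nu]$ be an integer with $q^*=\gamma(k)/(k-p)$. For small $\delta>0$ we call $(x_0,\dots,x_k)$ a *$\delta$-cluster in $Q$* if $x_0$ lies in the concentric cube of side $1/2$ and

$$x_j=\Gamma(s_j),\qquad\Gamma(s)=x_0+\Big(s,\sum_{i=1}^ka_is^i\Big),\qquad s_j\in[3j\delta,(3j+1)\delta]\quad(1\le j\le k)$$

for some $a_1,\dots,a_k\in[-1,1]^{d-1}$. Let $\mathcal A_Q$ be the event that $Q$ contains exactly $k+1$ design points and that they form a $\delta$-cluster in $Q$.

For fixed $x_0$ and $s_1,\dots,s_k$, consider the map from $(a_i)_i$ to the last $d-1$ coordinates of $x_1,\dots,x_k$. Its Jacobian is

$$|\det(s_j^i)_{1\le i,j\le k}|^{d-1}\gtrsim\delta^{(d-1)k(k+1)/2}.$$

So the set of $\delta$-clusters in $Q$ has volume $\gtrsim\delta^{\gamma(k)}$. Let $\pi_Q$ be the probability that the first $k+1$ design points, in this order, form such a cluster. Let $p_Q=\mathbf P\{LX\in Q\}\lesssim1/n$. For large $n$,

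$$\mathbf P(\mathcal A_Q)=\frac{n!}{(n-k-1)!}\,\pi_Q\,(1-p_Q)^{n-k-1}\gtrsim\delta^{\gamma(k)}.\tag{23}$$

**Lemma 5** *Let $0<\varepsilon<1/2$ and $1\le q\le\infty$. There is a constant $c_3>0$ such that, for all $n$ and all sufficiently small $\delta$, some $m\in\mathcal F$ satisfies*

$$\mathbf P\big\{\|m_n-m\|_q\ge c_3L^{-p-d/q}\delta^{p-k+3\varepsilon}\big\}\ge(1-\delta^\varepsilon)\,\mathbf P\Big(\bigcup_Q\mathcal A_Q\Big).$$

**Proof.** Put $\varphi_z(x)=c_0\delta^p\psi(x/\delta-z)$ and $u=\sum_{z\in\mathbb Z^d}\xi_z\varphi_z$. Here the $\xi_z$ are independent, uniformly distributed on $[-1,1]$ and independent of the design. If the constant $c_0>0$ is small, then $m=L^{-p}u(L\,\cdot)$ always belongs to $\mathcal F$.

Fix a design in $\mathcal A_Q$, with cluster $x_0,\dots,x_k$. Choose $z$ such that $\varphi=\varphi_z$ satisfies $\varphi(x_0)\ge2^{-d}c_0\delta^p$. Then $\varphi$ vanishes at all other design points. Set $v=\mathcal I\varphi$ and $T=\delta^{p-k}$.

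Let $\chi$ be a fixed smooth cutoff, supported in the interior of $Q$ and equal to one on the concentric cube of side $3/4$. With $t$ and $t_j$ denoting the first coordinates of $x$ and $x_j$, define

$$g(x)=\varphi(x_0)\,\chi(x)\prod_{j=1}^k\frac{t-t_j}{t_0-t_j}.$$

This function agrees with $\varphi$ at all design points, and its derivatives up to order $2\tau$ are $\lesssim T$. Since $v$ is $J$-orthogonal to $H_0$, integration by parts gives

$$J(v)=J(v,g)\lesssim T\,\|v\|_{L_1(Q)}.\tag{24}$$

On the other hand, the divided difference of $v\circ\Gamma$ at $0,s_1,\dots,s_k$ has absolute value $\varphi(x_0)/\prod_js_j\gtrsim T$. Since $k\le\nu$, the derivative of order $k-1$ of $v\circ\Gamma$ is Hölder continuous on $[0,s_k]$ with exponent $1-\varepsilon$ and constant $\lesssim\|v\|_{H^\tau(Q)}$. The divided difference is the difference of two divided differences of order $k-1$, divided by $s_k$. Hence

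$$T\lesssim\delta^{-\varepsilon}\|v\|_{H^\tau(Q)}\lesssim\delta^{-\varepsilon}\big(J(v)^{1/2}+\|v\|_{L_1(Q)}\big).$$

In the last step we used that the top-order seminorm plus the $L_1$ norm is an equivalent norm on $H^\tau(Q)$. Together with (24), this implies $\|v\|_{L_1(Q)}\gtrsim T\delta^{2\varepsilon}$. As $|\varphi|\lesssim\delta^p$ and $k\ge1$, we conclude for small $\delta$ that

$$\|\mathcal I\varphi-\varphi\|_{L_q(\Omega_L)}\gtrsim\delta^{p-k+2\varepsilon}.$$

For elements $a\ne0$ and $b$ of a normed space, the set of all $\xi\in\mathbb R$ with $\|\xi a+b\|\le\delta^\varepsilon\|a\|$ has diameter at most $2\delta^\varepsilon$. We condition on the design and on all coefficients except $\xi_z$. Then, with probability at least $1-\delta^\varepsilon$,

$$\|\mathcal Iu-u\|_{L_q(\Omega_L)}\gtrsim\delta^{p-k+3\varepsilon}.$$

Undo the scaling and use (1). Fubini's theorem then yields a fixed choice of the coefficients with the asserted property. □

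**Proof of Theorem 2.** Fix $n$ so large that (23) holds. Since $q>q^*$, we can choose $\varepsilon$ with $q(k-p-3\varepsilon)>\gamma(k)$. Lemma 5 and (23) give

$$\sup_{m\in\mathcal F}\mathbf E\|m_n-m\|_q^q\gtrsim L^{-pq-d}\,\delta^{\gamma(k)-q(k-p-3\varepsilon)}.$$

The right-hand side tends to infinity as $\delta\to0$. □

### 3.3. Proof of Theorem 3 and Corollary 1

**Proof of Theorem 3.** a) The deterministic bound (22) holds for all $1\le q\le\infty$, with the maximum over $Q$ if $q=\infty$. For $1\le q'<q_*\le q$ it implies

$$\sup_{m\in\mathcal F}\|m_n-m\|_q\lesssim n^{-p/d-1/q}\Big(\sum_QW_Q^{q'}\Big)^{1/q'}.$$

By (21), the sum has expectation $\lesssim n$. Choose $q'$ with $1/q'<1/q_*+\varepsilon$ and apply Markov's inequality.

b) Let $k$ be as in Section 3.2. Let $\theta>0$ be small and set $\delta=n^{-(1-\theta)/\gamma(k)}$. By (23), $\sum_Q\mathbf P(\mathcal A_Q)\gtrsim n^\theta$. For $Q\ne Q'$ we have

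$$\mathbf P(\mathcal A_Q\cap\mathcal A_{Q'})=\frac{n!}{(n-2k-2)!}\,\pi_Q\pi_{Q'}(1-p_Q-p_{Q'})^{n-2k-2}\le\Big(1+\frac cn\Big)\mathbf P(\mathcal A_Q)\mathbf P(\mathcal A_{Q'}).$$

By Chebyshev's inequality, $\mathbf P(\bigcup_Q\mathcal A_Q)\to1$. Apply Lemma 5 with $\theta$ in place of $\varepsilon$. It provides functions $m\in\mathcal F$, depending on $n$, for which with probability tending to one

$$\|m_n-m\|_q\gtrsim n^{-\frac pd-\frac1q+\frac{(1-\theta)(k-p-3\theta)}{\gamma(k)}}.$$

The last fraction tends to $1/q^*$ as $\theta\to0$, which proves the assertion. □

**Proof of Corollary 1.** Put $p_0=2d/(4d-1)$. The convex function $\gamma$ satisfies $\gamma(2)=3d-1$, and its one-sided slopes at $2$ are $2d-1$ and $3d-2$. For $d\ge2$ the number $d/p_0=2d-1/2$ lies between these slopes. Hence

$$\gamma(\kappa)\ge\kappa d/p_0-d\qquad(\kappa\ge0),$$

with equality at $\kappa=2$.

If $p>p_0$, it follows that $q_*>d/p$. If $p<p_0$, then $q^*\le\gamma(2)/(2-p)<d/p$, because $\nu\ge2$. In both cases we apply Theorem 3 with $q=\infty$. □

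### 3.4. Proof of Theorem 4

The assumptions imply $q_*>2$. For $d\ge2$ this follows from $q_*>d$, and for $d=1$ from $q_*=\nu/(\nu-p)_+$. We combine Lemma 3 with local fill distances and Hölder's inequality, in the manner of Krieg and Sonnleitner (2024).

Let $\mathcal I$ now be the rescaled kernel interpolation operator. Take $F$ from Lemma 3 and set $v=F-\mathcal IF\in H_0$. Kernel interpolation is an orthogonal projection for a norm equivalent to that of $H^\tau(\Omega)$. Therefore

$$J(v)\lesssim J(F)\le S:=\sum_Qb_Q^2.$$

We have $u-\mathcal Iu=(u-F)+v$ and $\int_{\Omega_L}|u-F|^q\,dx\le\sum_Qb_Q^q$. The last sum has expectation $\lesssim L^d$. By (18) and $q\le2$,

$$\int_{\Omega_L}|v|^q\,dx\lesssim\sum_QR_Q^{\nu q}J_{U_Q}(v)^{q/2}\le\sum_{Q'}\zeta_{Q'}J_{Q'}(v)^{q/2},\qquad\zeta_{Q'}=\sum_{Q:\ Q'\subseteq U_Q}R_Q^{\nu q}.$$

At most $\rho^d$ cubes $Q$ with $R_Q=\rho$ contribute to $\zeta_{Q'}$. For $\rho\ge2$ they do so only if the dyadic cube of side $\rho$ containing $Q'$ has a child which is not good. By (17), each moment of $\zeta_{Q'}$ is therefore bounded.

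For $q<2$, Hölder's inequality gives

$$\mathbf E\sup_{m\in\mathcal F}\int_{\Omega_L}|v|^q\,dx\lesssim\Big(\mathbf E\sum_{Q'}\zeta_{Q'}^{2/(2-q)}\Big)^{1-q/2}(\mathbf ES)^{q/2}\lesssim L^d.$$

For $q=2$ put $R=\max_QR_Q$. Then $\zeta_{Q'}\le R^{d+2\nu}=R^{2\tau}$, so $\int_{\Omega_L}|v|^2\,dx\lesssim R^{2\tau}S$. By (17) and a union bound, $(\mathbf ER^r)^{1/r}\lesssim(\log n)^{1/d}$ for every fixed $r$. Since $q_*>2$, we also have $(\mathbf ES^{r'})^{1/r'}\lesssim L^d$ for some $r'>1$. Hölder's inequality yields

$$\mathbf E\sup_{m\in\mathcal F}\int_{\Omega_L}|v|^2\,dx\lesssim L^d(\log n)^{2\tau/d}.$$

Finally, $\|m_n-m\|_q^q\lesssim L^{-pq-d}\int_{\Omega_L}|u-\mathcal Iu|^q\,dx$, and both assertions follow. □
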